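\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\fm}{f_{\max}}

\begin{document}
\title{A Short Proof of the Optimality of Threshold Sampling for the Wiener Process over a Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Wiener process is sampled causally, and the samples pass through a queue to an estimator that holds the latest delivered value. The service times are i.i.d., independent of the signal, and square integrable. Sun, Polyanskiy, and Uysal showed that, among regenerative policies obeying a sampling rate constraint, an explicit threshold policy minimizes the time-average mean square error. We give a short, self-contained proof of their theorem. The threshold comes from completing a square and applying Jensen's inequality. Summing the resulting bound over the samples gives a converse that applies directly to policies that let samples wait in the queue. The proof uses no optimal stopping theory, fractional programming, or duality theorem. The converse also holds without regeneration when the rate constraint is met almost surely.
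\end{abstract}

\section{Introduction}
A monitor that tracks a moving object over a network works with delayed measurements. Measuring more often does not always help, because each sample occupies the channel and may hold up a more useful one. The sensor therefore has to decide which moments are worth reporting.

Sun, Polyanskiy, and Uysal \cite{SPU} solved this problem for a Wiener signal and a first-in, first-out (FIFO) queue with i.i.d.\ service times of finite second moment. Their sampler waits until the previous sample is delivered, and then until the estimation error is at least $\sqrt\beta$ in magnitude. The number $\beta$ solves a scalar equation.

The proof in \cite{SPU} takes one section and nine appendices. It removes queueing, passes to a ratio of per-sample costs, linearizes the ratio, and decomposes a Lagrangian by sufficient statistics. It then solves a stopping problem with excessive functions and the It\^o--Tanaka--Meyer formula, and closes the duality gap with a geometric multiplier.

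Our aim is to reach the same theorem, under the same assumptions, by a direct argument. The simplifications are the following.
\begin{itemize}
\item The cost between two deliveries is bounded by completing a square and using Jensen's inequality once. The threshold rule gives equality.
\item The bound is a nondecreasing function of the magnitude of the error just after a delivery. Waiting in the queue makes this magnitude stochastically larger. Hence we do not need to reduce to policies that keep the queue empty.
\item The bounds are added up over a deterministic time horizon. A competing policy is never replaced by a stationary one, and its cost needs no renewal structure. Regeneration serves only to turn the rate constraint into an almost sure statement.
\end{itemize}
The probabilistic tools are the polynomial martingales and strong Markov property of the Wiener process, the law of large numbers, and the elementary renewal theorem. No lemma of \cite{SPU} is used.

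Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the problem. The theorem is stated in Section~\ref{sec:result} and proved in Section~\ref{sec:proof}.

\section{Related Work}\label{sec:related}
For channels without delay, optimal threshold samplers of the Wiener process were found by Rabi, Moustakides, and Baras \cite{RMB} and by Nar and Ba\c{s}ar \cite{NB}. The queueing model, the optimal policy, and the formulas proved below are due to \cite{SPU}. We also take two ideas from that paper: expressing the integrated error by a fourth moment, and subtracting a constant cost per unit time.

Two later papers recover the result, in whole or in part, from other models. Ornee and Sun \cite{OS} treat the Ornstein--Uhlenbeck process by a free boundary method, with the Wiener formulas as a limiting case. Pan, Sun, and Shroff \cite{PSS} treat a lossy channel by value iteration and a free boundary method. They dispense with regeneration, but their version of the theorem has no rate constraint. It also assumes an empty queue, service times bounded away from zero, and a domination condition on the waiting times. The function $h$ below is their per-stage cost \cite[Eq.~(11)]{PSS} at the optimal threshold. Tang, Sun, and Tassiulas \cite{TST} learn the threshold when the delay distribution is unknown, and rely on \cite{SPU} for its optimality.

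Solving a Brownian stopping problem by martingale identities and pointwise optimization is a known technique; see Graversen and Peskir \cite{GP} and, for integral costs, Peskir \cite{Peskir}. Lemma~\ref{lem:cycle} is an instance of it. Lemma~\ref{lem:shift} rests on the one-dimensional case of Anderson's inequality \cite{Anderson}, and related symmetry arguments are familiar in remote estimation \cite{HMY,LM}. Our contribution is to combine these two observations into a finite-horizon converse, Lemma~\ref{lem:finite}, from which the constrained theorem follows by one limit.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Queue and Estimator}
Let $W$ be a standard Wiener process. The service times $Y_1,Y_2,\ldots$ are i.i.d.\ copies of a random variable $Y\ge0$ with $\EE[Y^2]<\infty$. They and $Y$ are independent of $W$. Put $\mu=\EE[Y]$. Conditioning on $Y$ gives
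\begin{equation}\label{eq:moments}
\EE[W_Y^2]=\mu,\qquad \EE[W_Y^4]=3\EE[Y^2].
\end{equation}
We write $x\wedge y=\min(x,y)$, $x_+=\max(x,0)$, and $x_+^2=(x_+)^2$.

A sampling policy $\pi$ is a sequence of finite random times $0\le S_1\le S_2\le\cdots$. Sample $i$ enters service at $G_i$ and is delivered at $D_i$, where $S_0=G_0=D_0=0$ and
\[
G_i=\max(S_i,D_{i-1}),\qquad D_i=G_i+Y_i .
\]
As in \cite{SPU}, the estimate is $\hat W_t=W_{S_i}$ for $t\in[D_i,D_{i+1})$. All policies considered below have $D_i\to\infty$ almost surely (a.s.), so this defines $\hat W_t$ for all $t$. Let
\begin{gather*}
J(T)=\EE\int_0^T(W_t-\hat W_t)^2\,dt,\\
\mse(\pi)=\limsup_{T\to\infty}J(T)/T.
\end{gather*}

\subsection{Sampling Policies}
Let $U$ be a random seed independent of the signal and the service times. For $i\ge1$, let $(\FF^i_t)_{t\ge0}$ be the usual augmentation of the filtration
\[
\sigma(U,\ Y_1,\ldots,Y_{i-1},\ W_s: s\le t).
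\]
A policy is \emph{causal} if $S_i$ is an $\FF^i$-stopping time for every $i$.

The sampler of \cite{SPU} observes $W$ and the idle/busy state of the server. Until sample $i$ is taken, that state is determined by the earlier sampling times and $Y_1,\ldots,Y_{i-1}$. Every rule based on these observations is therefore causal in our sense, including rules that sample while the server is busy. The same formalization is used in \cite[Sec.~V-A]{SPU} for policies that keep the queue empty.

Three facts will be used repeatedly. The process $W$ is an $\FF^i$-Wiener process. The sequence $(Y_j)_{j\ge i}$ is independent of $\FF^i_\infty$. By induction on $i$, both $D_{i-1}$ and $G_i$ are $\FF^i$-stopping times.

Following \cite{SPU}, let $\Pi$ be the set of causal policies whose inter-sampling times $L_i=S_{i+1}-S_i$ are \emph{regenerative}. That is, there are finite random indices $0\le k_1<k_2<\cdots$ such that the blocks $(L_i)_{k_j\le i<k_{j+1}}$, $j\ge1$, are i.i.d.\ and independent of the initial block. It is also required that $\EE[k_2-k_1]<\infty$, $\EE[S_{k_1}^2]<\infty$, and $0<\EE[(S_{k_2}-S_{k_1})^2]<\infty$.

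For $\beta>0$, the \emph{threshold policy} $\pi_\beta$ is
\begin{equation}\label{eq:policy}
S_{i+1}=\inf\{t\ge D_i:\ |W_t-W_{S_i}|\ge\sqrt\beta\},\quad i\ge0.
\end{equation}
It uses only the signal and the delivery acknowledgements.

\subsection{Optimal Sampling Problem}
Given a maximum rate $\fm\in(0,\infty]$, the problem is
\begin{align}
\mse_{\rm opt}=\inf_{\pi\in\Pi}\ &\mse(\pi)\label{eq:problem}\\
\text{s.t.}\ \ &\liminf_{n\to\infty}\frac{\EE[S_n]}{n}\ge\frac1\fm.\label{eq:rate}
\end{align}
Our converse uses the constraint in the pathwise form
\begin{equation}\label{eq:pathrate}
\liminf_{n\to\infty}\frac{S_n}{n}\ge\frac1\fm\quad\text{a.s.}
\end{equation}
For $\pi\in\Pi$, \eqref{eq:rate} implies \eqref{eq:pathrate} by the law of large numbers (see Appendix~\ref{app:rate}).

\section{The Optimal Sampling Policy}\label{sec:result}
Define
\[
m(\beta)=\EE[\max(\beta,W_Y^2)],\quad q(\beta)=\EE[\max(\beta^2,W_Y^4)].
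\]

\begin{theorem}\label{thm:main}
Let the service times be i.i.d.\ and independent of $W$, with $\EE[Y^2]<\infty$.

(a) If $\mu>0$ or $\fm<\infty$, then the equation
\begin{equation}\label{eq:root}
m(\beta)=\max\left(\frac1\fm,\ \frac{q(\beta)}{2\beta}\right)
\end{equation}
has a unique root $\beta>0$. For this root, $\pi_\beta$ is an optimal solution of \eqref{eq:problem}--\eqref{eq:rate}, and
\begin{equation}\label{eq:value}
\mse_{\rm opt}=\frac{q(\beta)}{6m(\beta)}+\mu .
\end{equation}
Moreover, $\mse(\pi)\ge\mse_{\rm opt}$ for every causal policy $\pi$ that satisfies \eqref{eq:pathrate}, regenerative or not.

(b) If $\mu=0$ and $\fm=\infty$, then $\mse_{\rm opt}=0$. This is the limit as $\beta\downarrow0$ of both $\mse(\pi_\beta)$ and the right side of \eqref{eq:value}.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

This is \cite[Theorem~1]{SPU}, together with the uniqueness of the root and the last sentence of (a). Part (b) is the case $\beta=0$ of that theorem. It has to be read as a limit, since \eqref{eq:policy} with $\beta=0$ and $Y=0$ takes every sample at time zero.

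\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The proof has four steps. We bound the cost between two deliveries, evaluate $\pi_\beta$ from the case of equality, sum the bounds for an arbitrary policy, and let the horizon grow.

In the first three steps, $\beta>0$ is arbitrary. Write $m=m(\beta)$ and $q=q(\beta)$, and define
\begin{align}
c&=\mu+\beta/3,\nonumber\\
\kappa&=2\beta m-q=\beta^2-\EE[(W_Y^2-\beta)_+^2],\label{eq:kappa}\\
h(x)&=\mu x^2-\tfrac16(\beta-x^2)_+^2+\tfrac12\EE[Y^2]-c\mu.\nonumber
\end{align}
The two forms of $\kappa$ agree, as one sees by expanding $(\max(\beta,W_Y^2)-\beta)^2$. In this notation the target value is
\begin{equation}\label{eq:target}
\frac{q}{6m}+\mu=c-\frac{\kappa}{6m}.
\end{equation}

\subsection{The Cost between Two Deliveries}
In the next lemma, $X_t$ plays the role of the error at time $t$ after a delivery. The next service starts at time $\tau$ and lasts for a time $Y$.

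\begin{lemma}\label{lem:cycle}
Let $X$ be a Wiener process in a filtration $(\HH_t)$, with initial value satisfying $\EE[X_0^4]<\infty$. Let $Y$ be independent of $\HH_\infty$. For every bounded stopping time $\tau$,
\begin{equation}\label{eq:cycle}
\EE\int_0^{\tau+Y}(X_t^2-c)\,dt\ \ge\ \EE[h(X_0)].
\end{equation}
For $\tau_\beta=\inf\{t\ge0:X_t^2\ge\beta\}$, the two sides are equal, and $\EE[\tau_\beta]=\EE[(\beta-X_0^2)_+]$.
\end{lemma}
\begin{proof}
Stopping the martingales $X_t^2-t$ and $X_t^4-6\int_0^tX_s^2ds$ gives
\begin{equation}\label{eq:wald}
\EE[\tau]=\EE[X_\tau^2-X_0^2],\quad
\EE\int_0^\tau\! X_t^2dt=\tfrac16\EE[X_\tau^4-X_0^4].
\end{equation}
These identities extend to $\tau_\beta$ by monotone and dominated convergence, because $X_{t\wedge\tau_\beta}^2\le\max(\beta,X_0^2)$. By the strong Markov property and the independence of $Y$,
\[
\EE\int_\tau^{\tau+Y}X_t^2\,dt=\mu\EE[X_\tau^2]+\tfrac12\EE[Y^2].
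\]
Add the two integrals, subtract $c(\EE[\tau]+\mu)$, and complete the square. The left side of \eqref{eq:cycle} becomes
\begin{multline}\label{eq:square}
\tfrac16\EE\big[(X_\tau^2-\beta)^2-(X_0^2-\beta)^2\big]\\
+\mu\EE[X_0^2]+\tfrac12\EE[Y^2]-c\mu .
\end{multline}
For bounded $\tau$ we have $\EE[X_\tau\mid\HH_0]=X_0$. Since $(x^2-\beta)_+^2$ is convex in $x$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\EE[(X_\tau^2-\beta)^2]\ge\EE[(X_\tau^2-\beta)_+^2]\ge\EE[(X_0^2-\beta)_+^2].
\end{equation}
Insert this in \eqref{eq:square} and use $z^2=z_+^2+(-z)_+^2$ with $z=X_0^2-\beta$. The result is \eqref{eq:cycle}.

For $\tau=\tau_\beta$ we have $X_\tau^2=\max(\beta,X_0^2)$. Hence \eqref{eq:jensen} holds with equality, and \eqref{eq:wald} gives $\EE[\tau_\beta]$.
\end{proof}

If a sample is served at once, the error just after its delivery is distributed as $W_Y$. Time spent in the queue adds an independent offset. The next lemma shows that an offset cannot lower the bound.

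\begin{lemma}\label{lem:shift}
For every $\delta\in\mathbb R$,
\[
\EE[h(\delta+W_Y)]\ge\EE[h(W_Y)]=-\kappa/6 .
\]
\end{lemma}
\begin{proof}
Among closed intervals of a given length, a centered Gaussian law gives the most mass to the centered one. Conditioning on $Y$, we get $\PP(|\delta+W_Y|\le r)\le\PP(|W_Y|\le r)$ for all $r\ge0$. The inequality follows because $h(x)$ is a nondecreasing function of $|x|$. By \eqref{eq:moments},
\begin{align*}
6\EE[h(W_Y)]&=\EE[W_Y^4-2\beta W_Y^2-(\beta-W_Y^2)_+^2]\\
&=\EE[(W_Y^2-\beta)_+^2]-\beta^2=-\kappa.\qedhere
\end{align*}
\end{proof}

\subsection{Performance of the Threshold Policy}
\begin{lemma}\label{lem:achieve}
For every $\beta>0$, the policy $\pi_\beta$ belongs to $\Pi$ and satisfies $\EE[S_n]/n\to m$ and $\mse(\pi_\beta)\le c-\kappa/(6m)$.
\end{lemma}
\begin{proof}
Under $\pi_\beta$ we have $G_i=S_i$. Let $C_i=\int_{D_i}^{D_{i+1}}(W_t-W_{S_i})^2dt$. Apply the equality case of Lemma~\ref{lem:cycle} with
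\begin{equation}\label{eq:X}
X_t=W_{D_i+t}-W_{S_i},\qquad \HH_t=\FF^{i+1}_{D_i+t},
\end{equation}
and with service time $Y_{i+1}$. For $i\ge1$, $X_0$ is distributed as $W_Y$. Together with Lemma~\ref{lem:shift}, this gives
\begin{gather*}
\EE[L_i]=\EE[D_{i+1}-D_i]=\mu+\EE[(\beta-W_Y^2)_+]=m,\\
\EE[C_i]=cm-\kappa/6 .
\end{gather*}
For $i=0$ we have $X_0=0$, so $\EE[L_0]$ and $\EE[C_0]$ are finite. In particular, $\EE[S_n]/n\to m$.

For $i\ge1$, the pair $(L_i,C_i)$ is a fixed function of $Y_i$, $Y_{i+1}$, and $(W_{S_i+t}-W_{S_i})_{t\ge0}$. It is therefore independent of $\FF^i_{S_i}$, and hence of $S_1,\ldots,S_i$. Thus $L_1,L_2,\ldots$ are i.i.d.\ and independent of $L_0$. Every $L_i$ is square integrable, since $\EE[Y^2]<\infty$ and $\PP(\tau_\beta>k)\le\PP(|W_1|<2\sqrt\beta)^k$ for integers $k\ge1$. So $\pi_\beta\in\Pi$, with $k_j=j$.

By the same independence,
\begin{align*}
J(T)&\le\sum_{i\ge0}\EE[C_i\mathbf 1_{\{S_i\le T\}}]\\
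&=\EE[C_0]+(cm-\kappa/6)\sum_{i\ge1}\PP(S_i\le T).
\end{align*}
The last sum is the expected number of points in $[0,T]$ of a delayed renewal process with mean spacing $m$. By the elementary renewal theorem \cite[Ch.~3]{Ross}, it equals $T/m+o(T)$.
\end{proof}

\subsection{A Finite-Horizon Lower Bound}
We first treat bounded service times. Only the first $n$ of them enter the argument.

\begin{lemma}\label{lem:finite}
Suppose that $U,W,Y_1,Y_2,\ldots$ are independent, and that $Y_1,\ldots,Y_n$ are distributed as $Y$, where $Y\le M$ for a constant $M$. Then, for every causal policy and every $T>0$,
\begin{equation}\label{eq:finite}
J(T+2M)\ \ge\ c\,\EE[T\wedge D_n]-\frac{n\kappa_+}{6}+h(0).
\end{equation}
\end{lemma}
\begin{proof}
For each $0\le i<n$ with $G_i\le T$, let $I_i=[D_i,R_i)$, where
\[
R_i=\big(G_{i+1}\wedge(T+M)\big)+Y_{i+1}.
\]
If $G_i>T$, let $I_i$ be empty. We have
\[
D_{i+1}\wedge T\ \le\ R_i\ \le\ D_{i+1}\wedge(T+2M).
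\]
By the upper bound, the $I_i$ are disjoint subsets of $[0,T+2M]$, and $\hat W_t=W_{S_i}$ on $I_i$. By the lower bound, they cover $[0,T\wedge D_n)$: any $t$ in this range lies in some $[D_i,D_{i+1})$ with $i<n$ and $G_i\le t<T$. Since $c>0$, it follows that
\begin{equation}\label{eq:sum}
J(T+2M)\ge c\,\EE[T\wedge D_n]+\sum_{i=0}^{n-1}a_i,
\end{equation}
where $a_i=\EE\int_{I_i}\big((W_t-W_{S_i})^2-c\big)dt$.

Fix $i$ with $\PP(G_i\le T)>0$; otherwise $a_i=0$. Take $X$ and $\HH$ as in \eqref{eq:X}. The event $\{G_i\le T\}$ belongs to $\HH_0$, and on it $D_i\le T+M$. Under $\PP(\,\cdot\mid G_i\le T)$, therefore,
\[
\tau=\big(G_{i+1}\wedge(T+M)\big)-D_i
\]
is a nonnegative bounded $\HH$-stopping time. Also, $|X_0|\le2\max_{t\le T+M}|W_t|$ has a finite fourth moment, and $Y_{i+1}$ is independent of $\HH_\infty$. Lemma~\ref{lem:cycle} gives
\[
a_i\ge\EE\big[h(W_{D_i}-W_{S_i})\mathbf 1_{\{G_i\le T\}}\big].
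\]
For $i=0$ this reads $a_0\ge h(0)$. For $i\ge1$, write
\[
W_{D_i}-W_{S_i}=(W_{G_i}-W_{S_i})+(W_{G_i+Y_i}-W_{G_i}).
\]
The first term and the event $\{G_i\le T\}$ are $\FF^i_{G_i}$-measurable. The second term is independent of $\FF^i_{G_i}$ and is distributed as $W_Y$. Conditioning on $\FF^i_{G_i}$ and applying Lemma~\ref{lem:shift}, we get
\[
a_i\ge-\frac\kappa6\,\PP(G_i\le T)\ge-\frac{\kappa_+}6 .
\]
Substituting in \eqref{eq:sum} proves \eqref{eq:finite}.
\end{proof}

\subsection{Choice of the Threshold and Passage to the Limit}
If $\mu=0$ and $\fm=\infty$, then $m=\beta$ and $q=\beta^2$. Lemma~\ref{lem:achieve} gives $\mse(\pi_\beta)\le\beta/6$, which proves part (b). From now on, assume that
\[
\ell:=\max(\mu,1/\fm)>0 .
\]

\emph{The root.} For $\beta>0$, equation \eqref{eq:root} is equivalent to
\begin{equation}\label{eq:min}
\min\{m(\beta)-1/\fm,\ \kappa(\beta)\}=0 .
\end{equation}
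Both entries are continuous on $[0,\infty)$ and increase strictly to infinity. For $\kappa$ this is clear from the second form in \eqref{eq:kappa}. For $m$, strictness holds because $\PP(W_Y^2<\beta)>0$ for all $\beta>0$. At $\beta=0$ the minimum is $\min\{\mu-1/\fm,-3\EE[Y^2]\}$, which is negative since $\ell>0$. So there is a unique root $\beta>0$, which we now fix.

By \eqref{eq:min}, $m\ge1/\fm$, so $\pi_\beta$ is feasible by Lemma~\ref{lem:achieve}. Also $\kappa\ge0$. If $\kappa>0$, then $1/\fm=m\ge\mu$, and so $\ell=m$. Whether or not $\kappa$ vanishes, we obtain
\begin{equation}\label{eq:slack}
\kappa_+/\ell=\kappa/m .
\end{equation}

\emph{The converse.} Let $\pi$ be a causal policy satisfying \eqref{eq:pathrate}. Since $D_n\ge S_n$ and $D_n\ge Y_1+\cdots+Y_n$, we have $\liminf_n D_n/n\ge\ell$ a.s. Hence
\begin{equation}\label{eq:cover}
\frac{(n\ell)\wedge D_n}{n\ell}\to1\quad\text{a.s.}
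\end{equation}
Let $A_n=\{Y_1,\ldots,Y_n\le\sqrt n\}$. Then
\[
1-\PP(A_n)\le n\PP(Y^2>n)\le\EE[Y^2\mathbf 1_{\{Y^2>n\}}]\to0 .
\]
Under $\PP(\,\cdot\mid A_n)$, the variables $U,W,Y_1,Y_2,\ldots$ remain independent, $W$ remains a Wiener process, and $\pi$ remains causal. The first $n$ service times have the law of $Y$ given $Y\le\sqrt n$. Let $c_n,\kappa_n,h_n$ be the quantities $c,\kappa,h$ for this law, with the same $\beta$. By dominated convergence, $c_n\to c$, $\kappa_n\to\kappa$, and $h_n(0)\to h(0)$.

Apply Lemma~\ref{lem:finite} under $\PP(\,\cdot\mid A_n)$ with $T=n\ell$ and $M=\sqrt n$. The cost outside $A_n$ is nonnegative, so for large $n$,
\begin{multline*}
\frac{J(n\ell+2\sqrt n)}{\PP(A_n)}\ \ge\ c_n\,\EE[(n\ell)\wedge D_n\mid A_n]\\
-\frac{n(\kappa_n)_+}{6}+h_n(0).
\end{multline*}
Divide by $n\ell$ and let $n\to\infty$. The ratio in \eqref{eq:cover} lies in $[0,1]$ and $\PP(A_n)\to1$, so its conditional mean tends to $1$. Using \eqref{eq:slack} and \eqref{eq:target}, we conclude that
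\[
\mse(\pi)\ \ge\ c-\frac{\kappa_+}{6\ell}\ =\ c-\frac{\kappa}{6m}\ =\ \frac{q}{6m}+\mu .
\]
Every feasible policy in $\Pi$ satisfies \eqref{eq:pathrate}, and so obeys this bound. By Lemma~\ref{lem:achieve}, the feasible policy $\pi_\beta$ attains it. This proves part (a).\hfill$\square$

\section{Conclusion}
The theorem of \cite{SPU} follows from Jensen's inequality for $(x^2-\beta)_+^2$ and from the fact that shifting a centered Gaussian variable makes its magnitude stochastically larger. The first determines the threshold, and the second accounts for the queue. The finite second moment of the service time lets us condition the first $n$ services to be at most $\sqrt n$, which makes the boundary effects negligible.

\appendices
\section{Proof of \eqref{eq:pathrate} for Feasible Policies in $\Pi$}\label{app:rate}
Let $s=\EE[S_{k_2}-S_{k_1}]\in(0,\infty)$ and $k=\EE[k_2-k_1]\in[1,\infty)$. By the law of large numbers, $k_j/j\to k$ a.s., and $S_{k_j}/j\to s$ both a.s.\ and in $L^1$. For $j\ge2$ and $k_j\le n<k_{j+1}$,
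\[
\frac{S_{k_j}}{k_{j+1}}\le\frac{S_n}{n}\le\frac{S_{k_{j+1}}}{k_j},
\]
so $S_n/n\to s/k>0$ a.s. Since $k_{n+1}\ge n$, the variables $S_n/n$ are dominated by the uniformly integrable sequence $S_{k_{n+1}}/n$. Hence $\EE[S_n]/n\to s/k$ as well. Now \eqref{eq:rate} gives $s/k\ge1/\fm$, which is \eqref{eq:pathrate}.

\section{A Remark on Queued Samples}
This appendix is not needed for Theorem~\ref{thm:main}. It explains why we handle the queue through Lemma~\ref{lem:shift}.

The argument in \cite[Appendix~F]{SPU} replaces a queued sample $W_{S_i}$ by the fresher value $W_{G_i}$, keeps all delivery times fixed, and compares the errors on $[D_i,D_{i+1})$. Because $D_{i+1}$ can depend on the signal, this replacement can increase the expected cost.

For example, let $Y=1$ and $S_1=S_2=0$, so that $G_2=1$ and $D_2=2$. Let $S_3=\inf\{t\ge2:|W_t|\ge b\}$. Given the path up to time $2$, the martingales $W_t$, $W_t^2-t$, and $W_t^3-3\int_0^tW_s\,ds$ show that $S_3-2$ has mean $(b^2-W_2^2)_+$ and that $\int_2^{S_3}W_t\,dt$ has mean $\frac13W_2(b^2-W_2^2)_+$. Hence
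\begin{align*}
&\EE\int_{D_2}^{D_3}\big[(W_t-W_{G_2})^2-(W_t-W_{S_2})^2\big]dt\\
&\quad=\EE\big[(W_1^2-\tfrac23W_1W_2)(b^2-W_2^2)_+\big]-1\\
&\quad=b^2/3+O(1),
\end{align*}
where the term $-1$ comes from the service interval $[S_3,D_3)$. The difference is positive for large $b$, so the comparison fails for this policy. Lemma~\ref{lem:shift} avoids the difficulty because it compares lower bounds that hold for every choice of the next sampling time.

\end{document}
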